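\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{rexample}{Running example}

\newcommand*\Real{\mathbb{R}}
\newcommand*\NP{\textup{NP}}
\newcommand*\coNP{\textup{coNP}}
\newcommand*\PSPACE{\textup{PSPACE}}
\newcommand*\size[1]{\lVert #1\rVert}
\newcommand*\code[1]{\langle #1\rangle}

\title{Energy Parity Games with a Leaking Battery\\ Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of two-player games in which a controller has to satisfy an $\omega$-regular condition without exhausting a battery that keeps only a fraction $\gamma$ of its charge at each step. Fix any rational $0<\gamma<1$, and let numbers be written in binary. We show that these games are $\Sigma^p_2$-complete for B\"uchi conditions, complete for the $d$-th level of the polynomial hierarchy for parity conditions with $d\ge2$ priorities, and PSPACE-complete for arbitrary parity conditions. The upper bounds hold for all non-decreasing, rational, piecewise affine energy updates. For finite capacities, leakage is the only source of this hardness: if no update has a slope strictly between $0$ and $1$, then energy parity games are in $\NP\cap\coNP$.
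\end{abstract}

\noindent\textbf{Keywords:} energy game, weak upper bound, self-discharge, B\"uchi acceptance, parity acceptance, polynomial hierarchy

\section{Introduction}

In an energy game, a controller tries to keep a resource non-negative forever, whatever its environment does \cite{CdAHS03,BFLMS08}. Usually the controller also has work to do, which is specified by a B\"uchi or parity condition. Chatterjee and Doyen \cite{CD12} showed that with unlimited storage, such games are in $\NP\cap\coNP$. They also proved them equivalent to mean-payoff parity games, for which a quasi-polynomial algorithm was announced recently \cite{OAI26}. A finite battery is modeled by a \emph{weak upper bound}, above which energy is discarded. For this model there are a $\coNP$ bound for reachability games \cite{HMR19} and fixed-point algorithms for $\omega$-regular games whose running time depends on the value of the bound \cite{AMPR20}.

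Dziadek, Fahrenberg and Schlehuber-Caissier \cite{DFS} solve the one-player problem with a weak upper bound in polynomial time, with the aim of modeling physical batteries faithfully. They remark that their approach cannot fully separate the energy constraint from the acceptance condition. Still, acceptance does not raise the complexity, and parity conditions reduce to a series of B\"uchi conditions. The key fact is that a loop which gains energy can be repeated until the battery is full at one of its states. Attention may therefore be restricted to the few configurations with a full battery.

Physical storage leaks, and then this fact fails. If a fixed fraction of the charge is lost at each step, a charging loop stalls at an equilibrium which depends on the loop. There may be exponentially many such equilibria, and a run may approach one forever without attaining it.

In this work we show that the acceptance condition then determines the complexity of the game. For every fixed rational rate of loss, \emph{each priority costs exactly one quantifier alternation}. B\"uchi games are $\Sigma^p_2$-complete, co-B\"uchi games are $\Pi^p_2$-complete, games with $d\ge 2$ priorities are complete for $\Sigma^p_d$ or $\Pi^p_d$, and parity games are PSPACE-complete (Theorem~\ref{th:main}). Hence, unless the polynomial hierarchy collapses, no polynomial-time algorithm can solve leaking B\"uchi games by calls to a solver for leaking games without acceptance condition, or leaking parity games by calls to a solver for leaking B\"uchi games. Note that there is only one resource, and that more of it is always better. Our lower bounds use two players and binary numbers.

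As a second contribution, we classify the non-decreasing piecewise affine battery models by their slopes. The upper bounds above hold for all of them. If the capacity is finite and no slope lies strictly between $0$ and $1$, then parity games are in $\NP\cap\coNP$; allowing any one slope in that interval makes them PSPACE-complete (Theorem~\ref{th:dich}).

Updates other than translations have been studied before, but the energy functions of \cite{BFLM10,EFLQ13} have slopes at least $1$, which excludes leakage. The content of a leaking battery is a past-discounted sum. Dohmen and Trivedi \cite{DT21} study games on the limit inferior of such sums, show that unbounded memory may be needed, and give an approximation method. On the algebraic side, solving linear equations with minimum and maximum is NP-complete even for non-negative coefficients \cite{CLSS24}. Mio and Simpson \cite{MS17} show that nested fixed points of monotone piecewise linear functions are computable, and their reduction to linear arithmetic could be adapted to decide our games. We know of no earlier matching bounds for leaking games with an acceptance condition.

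Section~\ref{se:games} defines the games, reduces them to a symmetric form, and states the two theorems. Section~\ref{se:upper} proves the upper bounds and Section~\ref{se:lower} the lower bounds. Section~\ref{se:noleak} treats batteries without leakage, and Section~\ref{se:conc} concludes.

\begin{rexample}
We adapt the satellite of \cite{DFS}. Its battery has capacity $1000$ and loses a tenth of its charge per step. In state $1$ the controller either stays or requests a downlink by moving to state $2$; both choices update the level by $e\mapsto 0.9e+10$. In state $2$ the environment picks the cost $k\in\{30,k_{\max}\}$ of the transmission, and the satellite returns to state $1$ with $e\mapsto 0.9e-k$. The B\"uchi condition demands infinitely many transmissions.

Without leakage, the controller would win for all $k_{\max}\le1000$. With leakage, charging stalls at level $100$. For $k_{\max}=89$ she wins from an empty battery, by charging to level $99$ before each request. For $k_{\max}=90$ she loses from every level: a transmission needs level $100$ in state $2$, and after a few expensive ones the level stays below $100$ forever.
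\end{rexample}

\section{Energy Games with Monotone Updates}
\label{se:games}

An \emph{update} is a non-decreasing function $f:\Real\to\Real$, given by a partition of $\Real$ into finitely many intervals with rational endpoints and by an expression $ae+w$ on each of them. Here $a\ge0$ and $w$ are rational, and the numbers $a$ are the \emph{slopes} of $f$. Updates need not be continuous. All numbers are encoded in binary.

\begin{definition}
An \emph{energy game} consists of a finite set of states, each owned by Eve or by Adam, a finite set of transitions between states, and an acceptance condition. Every state has an outgoing transition. Every transition $t$ carries an update $f_t$ and a subset of a finite set $\mathcal M$ of colors. The acceptance condition is a Boolean combination of statements ``color $m$ occurs infinitely often''.
\end{definition}

Such conditions are called \emph{Emerson--Lei} conditions. A \emph{generalized B\"uchi} condition asks for all colors to occur infinitely often. In a \emph{parity} condition, each transition has one color, a natural number called its \emph{priority}, and the highest priority occurring infinitely often must be even. The priorities $\{1,2\}$ give \emph{B\"uchi} conditions, and $\{0,1\}$ give \emph{co-B\"uchi} conditions.

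A \emph{configuration} $(s,e)$ is a state together with a real \emph{level}. Starting from $(s_0,e_0)$, the owner of the current state repeatedly chooses an outgoing transition. This produces a run $t_1t_2\dotsm$ and levels $e_i=f_{t_i}(e_{i-1})$. Eve wins if the run is accepted and $e_i\ge0$ for all $i$; otherwise Adam wins.

\begin{definition}
\emph{Solving} an energy game means deciding, for a given state $s_0$ and rational \emph{initial credit} $c\ge0$, whether Eve has a winning strategy from $(s_0,c)$. The game has \emph{finite capacity} if all its updates are bounded above. It is a \emph{$\gamma$-battery game} if there are a natural number $b$ and integers $w_t$ such that
\[
  f_t(e)=\min(b,\gamma e+w_t)\qquad\text{for all transitions } t.
\]
\end{definition}

The case $\gamma=1$ is the weak upper bound of \cite{BFLMS08,DFS}. We regard a strategy as a function of the sequence of transitions taken so far, so that the same strategy can be used from different levels. All our games are Borel and hence determined \cite{Mar75}.

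\subsection*{Reduction to register games}

It is convenient to have a model in which the two players are symmetric. An \emph{up-set} is one of $\emptyset$, $\Real$, $[k,\infty)$ and $(k,\infty)$; in the last two cases, $k$ is its \emph{endpoint}.

\begin{definition}
A \emph{register game} is like an energy game, with three changes. Every update is affine, $e\mapsto ae+w$; if $a=0$, the transition is called a \emph{reset}. Levels may be negative, and infinite runs are decided by the acceptance condition alone. Finally, there are transitions without target, called \emph{tests}. A test is labeled by an up-set $U$; taking it at level $e$ ends the play, and Eve wins iff $e\in U$.
\end{definition}

Endpoints of tests are rational whenever a game is the input of an algorithm.

\begin{lemma}
\label{le:normal}
From an energy game one can construct in polynomial time a register game which contains its states and has the same winner from each of its configurations $(s,e)$ with $e\ge0$. Colors and acceptance condition are unchanged, and the only new slopes are $0$ and $1$.
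\end{lemma}

\begin{proof}
Let $t$ lead from $s$ to $s'$, and let $f_t(e)=a_ie+w_i$ on the interval $I_i$. We replace $t$ by a transition into the following gadget, in which all transitions other than tests carry the colors of $t$.
\begin{enumerate}
\item Eve chooses an index $i$.
\item Adam either takes the test $\{e\mid \exists x\in I_i: x\le e\}$, or applies $e\mapsto a_ie+w_i$, or, if $I_i$ is bounded above, resets the level to $\sup f_t(I_i)$.
\item Adam either takes the test $[0,\infty)$ or moves on to $s'$.
\end{enumerate}
Suppose that the gadget is entered at level $e$. By choosing $i$ with $e\in I_i$, Eve ensures that the first test would be passed and that step~3 is reached with level at least $f_t(e)$. Conversely, whichever $i$ she chooses, Adam wins or reaches step~3 with level at most $f_t(e)$: he uses his first, second or third option according to whether $e$ lies below, in or above $I_i$.

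Updates are non-decreasing. So Eve can follow a winning strategy of the energy game while keeping the level at least as high as it would be there. Adam can follow a winning strategy of his while keeping the level at most as high, and he takes the test in step~3 as soon as the level is negative.
\end{proof}

For a register game $G$, let $W_G(s)$ be the set of levels $e$ such that Eve wins from $(s,e)$. A play that she wins from some level is also won from every higher level, so $W_G(s)$ is an up-set. We call $\theta_G(s)=\inf W_G(s)\in[-\infty,\infty]$ the \emph{threshold} of $s$. As acceptance does not depend on finite prefixes, a winning strategy of either player only visits configurations which are winning for that player.

The \emph{dual} of $G$ is obtained by exchanging the owners, negating the acceptance condition, replacing each update $ae+w$ by $ae-w$, and replacing each test $U$ by $\{e\mid -e\notin U\}$. A parity condition is negated by adding $1$ to all priorities. Adam wins $G$ from $(s,e)$ iff Eve wins the dual from $(s,-e)$.

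We can now state our results. The first is proved in Sections~\ref{se:upper} and~\ref{se:lower}, the second in Section~\ref{se:noleak}.

\begin{theorem}
\label{th:main}
Fix a rational $\gamma$ with $0<\gamma<1$. The following hold both for $\gamma$-battery games and for arbitrary energy games.
\begin{enumerate}
\item Fix a set of $d$ consecutive priorities, at least one of them even. Solving parity games with these priorities is $\Sigma^p_d$-complete if the highest of them is even, and $\Pi^p_d$-complete if it is odd.
\item Solving generalized B\"uchi games is $\Sigma^p_2$-complete.
\item Solving parity games is \PSPACE-complete, and so is solving Emerson--Lei games.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:dich}
Let $\Lambda$ be a set of non-negative rationals which contains $0$ and is decidable in polynomial time. Solving energy parity games with finite capacity and all slopes in $\Lambda$ is in $\NP\cap\coNP$ if $\Lambda\cap(0,1)=\emptyset$, and is \PSPACE-complete otherwise.
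\end{theorem}

\section{Solving Energy Games}
\label{se:upper}

Infinitely many levels may be reachable, and fixed-point iteration need not terminate. Instead, we show that thresholds are short rationals, which can then be guessed.

\subsection*{Bounding thresholds}

For a rational $x=p/q$ in lowest terms, let $\size x=\log_2\max(|p|,|q|)$ be its \emph{size}. We have $\size{xy}\le\size x+\size y$, $\size{x\pm y}\le\size x+\size y+1$ and $\size{1/x}=\size x$.

\begin{lemma}
\label{le:size}
Let $G$ be a register game with $n$ states. Let $\lambda$ bound the sizes of the coefficients of its updates, and $\kappa\ge0$ the sizes of the endpoints of its tests. Then every finite threshold is a rational of size at most $\kappa+5n(\lambda+1)$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_G$, and let $u$ be a state with $\theta(u)$ finite. A transition leaving $u$ is \emph{tight} if it is a test with endpoint $\theta(u)$, or if it leads to a state $u'$ with an update $ae+w$ such that $a>0$ and $a\theta(u)+w=\theta(u')$. If a transition is not tight, then the winner after taking it is the same for all levels sufficiently close to $\theta(u)$. Choose $\delta_0>0$ such that distance less than $\delta_0$ is sufficient in all these finitely many cases.

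Let $\theta(s)$ be finite. We claim that some tight path leads from $s$ to a tight test, or to a tight simple cycle whose slopes have a product different from $1$. Suppose not. By deleting simple cycles we see that the products of slopes along tight paths from $s$ take finitely many values. Let $P$ be the largest, and let $0<\delta<\delta_0/P$.

Eve has a winning strategy from $(s,\theta(s)+\delta)$, and Adam has one from $(s,\theta(s)-\delta)$. Playing them against each other gives a single sequence of transitions, which Eve wins from the higher level and Adam wins from the lower one. If all its transitions are tight, then it contains no test, so it is infinite and its winner does not depend on the level. Otherwise, its first non-tight transition is taken at a state $u$ where both levels are within $P\delta$ of $\theta(u)$, so the same player wins afterwards from both. Either case is a contradiction, which proves the claim.

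So a tight path of length less than $n$ leads from $s$ to a state $u$ of one of two kinds. Either $\theta(u)$ is the endpoint of a test, and $\size{\theta(u)}\le\kappa$. Or $\theta(u)=A\theta(u)+B$, where $Ae+B$ is a composition of at most $n$ updates and $A\ne1$. Then $\size A\le n\lambda$ and $\size B\le n(2\lambda+1)$, so $\size{\theta(u)}\le3n\lambda+n+1$. Going back along the path applies maps $x\mapsto(x-w)/a$, each of which adds at most $2\lambda+1$ to the size.
\end{proof}

It will be important that $\kappa$ enters this bound additively.

\subsection*{Cutting transitions}

We now follow the recursive scheme of McNaughton \cite{McN93} and Zielonka \cite{Zie98}. A \emph{region} $X$ assigns an up-set $X(s)$ to each state; regions are ordered by pointwise inclusion. Let $D$ be a set of transitions which are not tests. The game $G[D,X]$ is obtained by \emph{cutting} $D$: each $t\in D$, with target $s'$ say, is replaced by the test $f_t^{-1}(X(s'))$.

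\begin{lemma}
\label{le:cut}
Let $D_1,\dots,D_k$, $k\ge1$, be sets of transitions such that every run which uses each $D_j$ infinitely often is accepted. Then $W_G$ is the greatest region $X$ such that $X\subseteq W_{G[D_j,X]}$ for all $j$.
\end{lemma}

\begin{proof}
The region $W_G$ has this property because a winning strategy never leaves it. Let $X$ be any region with the property. From a configuration in $X$, Eve plays in phases $j=1,\dots,k,1,\dots$ In phase $j$ she follows a winning strategy for $G[D_j,X]$ until a transition in $D_j$ is taken. This transition leads into $X$, and the next phase starts. If some phase lasts forever or ends with a test of $G$, she wins. Otherwise each $D_j$ is used infinitely often, and she wins too.
\end{proof}

\subsection*{Algorithm complexity}

Let $G$ and $D_1,\dots,D_k$ be as above, and take $\kappa$ and $\lambda$ to be integers. Put $N=\kappa+12n(\lambda+1)$. The following procedure decides whether Eve wins from $(s,e)$.
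\begin{enumerate}
\item Guess a region $X$ with $e\in X(s)$ whose endpoints have size at most $\kappa+5n(\lambda+1)$.
\item For each state $u$ with $X(u)\ne\emptyset$, define a sample level $e_u$. It is $x$ if $X(u)=[x,\infty)$, it is $x+2^{-2N-1}$ if $X(u)=(x,\infty)$, and it is $-2^N-1$ if $X(u)=\Real$.
\item Check recursively that Eve wins $G[D_j,X]$ from $(u,e_u)$, for all $j$ and all such $u$.
\end{enumerate}
The endpoints of tests in $G[D_j,X]$ have size at most $\kappa+7n(\lambda+1)$. By Lemma~\ref{le:size}, the finite thresholds of this game have size at most $N$. Rationals of size at most $N$ lie in $[-2^N,2^N]$, and distinct ones differ by at least $2^{-2N}$. Hence step~3 succeeds iff $X\subseteq W_{G[D_j,X]}$ for all $j$. The procedure is therefore sound by Lemma~\ref{le:cut}. It is complete because, by Lemma~\ref{le:size}, $X=W_G$ is among the guesses when Eve wins.

\begin{proof}[Proof of Theorem~\ref{th:main}, upper bounds]
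By Lemma~\ref{le:normal} it suffices to treat register games.

For (1) we use induction on $d$, also allowing a single odd priority. For $d=0$ all transitions are tests, and the problem is in P. Let $d\ge1$. If the highest priority is even, run the procedure with $k=1$ and with $D_1$ the set of transitions of that priority. Step~3 is a conjunction of at most $n$ questions in $\Pi^p_{d-1}$, so the problem is in $\Sigma^p_d$. If the highest priority is odd, passing to the dual gives $\Pi^p_d$.

For (2), let $D_m$ be the set of transitions with color $m$, for $m\in\mathcal M$. No infinite run of $G[D_m,X]$ is accepted, so this is a game with a single odd priority, and step~3 is in $\coNP$. If $\mathcal M=\emptyset$, then $G$ itself is a game with a single even priority.

For (3), let $C$ be the set of colors that occur in $G$. If $C=\emptyset$, we have a game with a single priority. Otherwise we may assume, passing to the dual if necessary, that runs which see all of $C$ infinitely often are accepted. Run the procedure with the sets $D_m$ for $m\in C$, enumerating all guesses. Each recursive call has fewer colors, so the depth is at most $|\mathcal M|+1$. The parameters $n$ and $\lambda$ never grow, and $\kappa$ grows by at most $7n(\lambda+1)$ per level. Polynomial space therefore suffices.
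\end{proof}

\section{Lower Bounds}
\label{se:lower}

We reduce from the evaluation of quantified Boolean formulas. We first build small circuits with exponentially many prescribed fixed points. We then express the truth of a formula as a nested fixed point of such a circuit, and finally turn the circuit into a game.

A \emph{circuit} is a finite acyclic graph with a root. Its leaves are rational constants or inputs $y_1,\dots,y_d$. Its \emph{gates} have the form $\min(v+k,v'+k')$ or $\max(v+k,v'+k')$, where $v,v'$ are nodes and $k,k'$ are rational. The \emph{shape} of a circuit is what remains when all rationals are erased.

Let $M>2$ be a rational, to be fixed later. A circuit \emph{computes} the function of $x_1,\dots,x_d$ obtained by evaluating its root at $y_i=Mx_i$. This function is non-decreasing and is also defined for $x_i=\pm\infty$. The factor $M$ is the only multiplication available, and the leak will provide it. For $l\le h$ we write $[v]_l^h=\min(h,\max(l,v))$, or $[v]_I$ if $I=[l,h]$.

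\subsection*{Touching the diagonal}

A function $A$ \emph{touches from above at} $L\subseteq\Real$ if $A(x)\ge x$ for all real $x$, with equality exactly for $x\in L$. Touching \emph{from below} is defined with $A(x)\le x$. Reading the digits of a Cantor code with saturating gates is an old idea, see for example \cite{SS95}. Here it has to be done without adding or subtracting two signals, and with control over all inputs which are not codes.

\begin{lemma}
\label{le:touch}
Let $o$ and $q_1,\dots,q_m>0$ be rationals with $M\sum_{i>j}q_i\le q_j$ for all $j$, and let
\[
  L=\Big\{o+\sum_{j=1}^m z_jq_j \Bigm| z\in\{0,1\}^m\Big\}.
\]
One can construct in polynomial time a circuit, whose shape depends only on $m$, computing a function that touches from above at $L$. The same holds for touching from below.
\end{lemma}

\begin{proof}
Put $g_0=o$ and $u_0=Mx-(M-1)o$. For $j=1,\dots,m$, let $\Delta_j=u_{j-1}-g_{j-1}-q_j$ and
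\begin{align*}
  g_j&=g_{j-1}+[\Delta_j]_0^{q_j}=\big[u_{j-1}-q_j\big]_{g_{j-1}}^{g_{j-1}+q_j},\\
  u_j&=u_{j-1}-[\Delta_j]_0^{(M-1)q_j}=\big[g_{j-1}+q_j\big]_{u_{j-1}-(M-1)q_j}^{u_{j-1}}.
\end{align*}
The expressions on the right show that $A(x)=\max(g_m,u_m)$ is computed by a circuit with $4m+1$ gates.

Consider the weighted mean $\bar x_j=(u_j+(M-1)g_j)/M$. We have $\bar x_0=x$ and
\[
  M(\bar x_j-\bar x_{j-1})=\big[(M-1)\Delta_j\big]_0^{(M-1)q_j}-\big[\Delta_j\big]_0^{(M-1)q_j}.
\]
Since $M-1>1$, this is non-negative, and it is zero only if $\Delta_j\le0$ or $\Delta_j\ge(M-1)q_j$. Hence $A(x)\ge\bar x_m\ge x$. If $A(x)=x$, then $g_m=u_m=x$ and all these differences are zero. Thus $g_j-g_{j-1}\in\{0,q_j\}$ for all $j$, and $x=g_m\in L$.

Conversely, let $x=o+\sum_j z_jq_j$. We show by induction that
\[
  g_j=o+\sum_{i\le j}z_iq_i\qquad\text{and}\qquad u_j-g_j=M\sum_{i>j}z_iq_i.
\]
This holds for $j=0$. If $z_j=0$, then $\Delta_j\le0$ by the assumption on the $q_i$, and nothing changes in step $j$. If $z_j=1$, then $\Delta_j\ge(M-1)q_j$, so $g$ rises by $q_j$ and $u$ falls by $(M-1)q_j$. For $j=m$ we obtain $A(x)=x$.

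The set $-L$ has the same form as $L$, with offset $-o-\sum_jq_j$. If $A'$ touches from above at $-L$, then $x\mapsto-A'(-x)$ touches from below at $L$. It is computed by exchanging $\min$ with $\max$ and negating all rationals.
\end{proof}

If $A$ and $A'$ touch from above at $L$ and $L'$, then $\max(A,A')$ and $\min(A,A')$ touch from above at $L\cap L'$ and $L\cup L'$, respectively. For touching from below, the roles of $\max$ and $\min$ are exchanged.

\subsection*{From formulas to fixed points}

Let $\Phi=Q_1Z_1\dotsm Q_dZ_d\,\varphi$. The quantifiers alternate, the non-empty blocks $Z_i$ list the variables $z_1,\dots,z_m$ in order, and $\varphi$ is built from literals by $\land$ and $\lor$. Let $m_i$ be the number of variables in the first $i$ blocks. An \emph{$i$-assignment} is an element $\alpha\in\{0,1\}^{m_i}$, and its \emph{children} are the $(i+1)$-assignments which extend it. We call $\alpha$ \emph{true} if it satisfies $Q_{i+1}Z_{i+1}\dotsm Q_dZ_d\,\varphi$, and \emph{false} otherwise. The empty assignment $\varepsilon$ is true iff $\Phi$ is.

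Put $K=\max(8,\lceil2M\rceil)$, $q_j=K^{m+1-j}$ for $1\le j\le m+1$, and $r_i=2q_{m_i+1}$ for $0\le i\le d$. Every subsequence of $q_1,\dots,q_m$ satisfies the assumption of Lemma~\ref{le:touch}. The \emph{window} of an $i$-assignment $\alpha$ is
\[
  I_\alpha=\big[\code\alpha-r_i,\ \code\alpha+r_i\big],\qquad\text{where }\code\alpha=\sum_{j\le m_i}\alpha_jq_j.
\]
Windows of distinct $i$-assignments are disjoint, because their centers are distinct multiples of $q_{m_i}>2r_i$. The window of a child $\beta$ of $\alpha$ lies in the interior of $I_\alpha$. Indeed, with $q=q_{m_i+1}$ we have $|\code\beta-\code\alpha|+r_{i+1}\le\frac87q+\frac14q<r_i$.

For $i\ge1$, the \emph{mark} of an $i$-assignment is the left end of its window if $Q_i=\exists$, and the right end if $Q_i=\forall$. For $i<d$, let $L_i$ be the set of marks of all $i$-assignments. Let $L_d$ consist of the marks of the true $d$-assignments if $Q_d=\exists$, and of the false ones if $Q_d=\forall$.

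We construct circuits for functions $A_i$ which touch at $L_i$, from above if $Q_i=\exists$ and from below if $Q_i=\forall$. For $i<d$ this is Lemma~\ref{le:touch}. For $i=d$, the marks of the assignments satisfying a given literal form a set as in that lemma: omit the corresponding $q_j$ and adjust the offset. We combine these circuits by unions and intersections, following $\varphi$ if $Q_d=\exists$ and the negation normal form of $\neg\varphi$ otherwise.

For $i<d$, define a moving window by
\[
  J_i(x)=\begin{cases}
    [A_i(x),\ A_i(x)+2r_i]&\text{if }Q_i=\exists,\\
    [A_i(x)-2r_i,\ A_i(x)]&\text{if }Q_i=\forall.
  \end{cases}
\]
If $x$ is the mark of an $i$-assignment $\beta$, then $J_i(x)=I_\beta$. Now let
\[
  F_d=A_d(x_d),\qquad F_i=[F_{i+1}]_{J_i(x_i)}\quad(i<d),\qquad F=[F_1]_{I_\varepsilon}.
\]
The function $F(x_1,\dots,x_d)$ is computed by a circuit with polynomially many gates, \emph{whose shape does not depend on $M$}.

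Let $\eta_ix_i$ denote the least fixed point in $x_i$ if $Q_i=\exists$, and the greatest if $Q_i=\forall$. Fixed points are taken in $[-\infty,\infty]$ with its usual order. By the Knaster--Tarski theorem they exist and are non-decreasing in the remaining variables. For an $(i-1)$-assignment $\alpha$, put
\[
  \xi_\alpha=\eta_ix_i\dotsm\eta_dx_d.\ [F_i]_{I_\alpha}.
\]
In particular, $\xi_\varepsilon=\eta_1x_1\dotsm\eta_dx_d.\,F$.

\begin{lemma}
\label{le:qbf}
Let $1\le i\le d$ and let $\alpha$ be an $(i-1)$-assignment.
\begin{enumerate}
\item If $Q_i=\exists$, then $\xi_\alpha$ is the least mark of a true child of $\alpha$, or $\max I_\alpha$ if there is no true child.
\item If $Q_i=\forall$, then $\xi_\alpha$ is the greatest mark of a false child of $\alpha$, or $\min I_\alpha$ if there is no false child.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $i$ and treat $Q_i=\exists$. The other case follows by reversing all inequalities and exchanging true with false.

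Let $H(x)$ be the value of $\eta_{i+1}x_{i+1}\dotsm\eta_dx_d.\,[F_i]_{I_\alpha}$ at $x_i=x$. Then $H$ takes its values in $I_\alpha$, and $\xi_\alpha$ is its least fixed point. It suffices to show that the fixed points of $H$ other than $\max I_\alpha$ are exactly the marks of the true children of $\alpha$.

For all values of the inner variables we have $F_i\ge A_i(x_i)$, so $H(x)\ge\min(A_i(x),\max I_\alpha)$. A fixed point $x<\max I_\alpha$ therefore satisfies $A_i(x)\le x$, and so $x\in L_i\cap I_\alpha$. As windows are nested and disjoint, $x$ is the mark of a child of $\alpha$.

If $i=d$, then $H(x)=[A_d(x)]_{I_\alpha}$. Every element of $L_d\cap I_\alpha$ is a fixed point, and these elements are the marks of the true children.

Let $i<d$ and let $x=\min I_\beta$ be the mark of a child $\beta$. Then $J_i(x)=I_\beta\subseteq I_\alpha$, so $[F_i]_{I_\alpha}=[F_{i+1}]_{I_\beta}$ at $x_i=x$, and $H(x)=\xi_\beta$. Now $Q_{i+1}=\forall$, and the marks of the children of $\beta$ are interior points of $I_\beta$. By induction, $\xi_\beta=\min I_\beta$ iff $\beta$ has no false child. Thus $H(x)=x$ iff $\beta$ is true.
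\end{proof}

Put $c^*=r_0-\frac12$ if $Q_1=\exists$, and $c^*=-r_0+\frac12$ if $Q_1=\forall$. Marks are integers in the interior of $I_\varepsilon=[-r_0,r_0]$, so Lemma~\ref{le:qbf} gives
\begin{equation}
  \label{eq:gap}
  \xi_\varepsilon<c^*\ \text{ if $\Phi$ is true},\qquad \xi_\varepsilon>c^*\ \text{ if $\Phi$ is false}.
\end{equation}

\subsection*{From fixed points to games}

Fix a rational $0<\gamma<1$. By inserting gates $\min(v,v)$, we make all paths from the root to a leaf in the circuit for $F$ have the same length $h$, where $h$ is polynomial in the size of $\Phi$ and $\gamma^{-h}>2$. This concerns only the shape, so we are free to choose $M$ afterwards, and we set
\[
  M=\gamma^{-h}.
\]
All rationals in the circuit then have polynomial size.

Choose consecutive priorities $p_1>\dots>p_d$ such that $p_i$ is even iff $Q_i=\exists$. The states of the register game $G_\Phi$ are the gates. Eve owns the $\min$-gates and Adam owns the $\max$-gates. A gate at depth $\ell$ has one transition for each of its arguments $v+k$.
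\begin{itemize}
\item If $v$ is a gate, the transition leads to $v$, with update $e\mapsto\gamma e-\gamma^{\ell+1}k$ and priority $p_d$.
\item If $v$ is the input $y_i$, it leads to the root, with the same update and priority $p_i$. We call it an \emph{$i$-return}.
\item If $v$ is a constant, it is the test $[\gamma^\ell(v+k),\infty)$.
\end{itemize}

\begin{lemma}
\label{le:game}
The threshold of the root in $G_\Phi$ is $\xi_\varepsilon$.
\end{lemma}

\begin{proof}
For up-sets $U_1,\dots,U_i$, let $G(U_1,\dots,U_i)$ be the game in which the $j$-returns are cut for all $j\le i$: a $j$-return ends the play, and Eve wins iff the resulting level lies in $U_j$. Let $x_j=\inf U_j$. We show by downward induction on $i$ that the threshold of the root in this game is
\[
  \eta_{i+1}x_{i+1}\dotsm\eta_dx_d.\ F(x_1,\dots,x_d).
\]
The case $i=0$ is the lemma.

For $i=d$ the game is acyclic. The threshold of a gate at depth $\ell$ is $\gamma^\ell$ times its value in the circuit, by induction from the leaves. Indeed, an update $e\mapsto\gamma e-\gamma^{\ell+1}k$ pulls a threshold $\gamma^{\ell+1}v$ back to $\gamma^\ell(v+k)$. This also covers $j$-returns, as $x_j=\gamma^hMx_j=\gamma^hy_j$. Eve's choices take the minimum of thresholds, and Adam's take the maximum.

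Assume the claim for $i\ge1$ and fix $U_1,\dots,U_{i-1}$. Let $W$ be the set of winning levels at the root in $G(U_1,\dots,U_{i-1})$, and let $\Psi(U)$ be this set in $G(U_1,\dots,U_{i-1},U)$. By assumption $\inf\Psi(U)=H(\inf U)$, where $H$ is the displayed expression as a function of $x_i$. We have $\Psi(W)=W$, because the winner of the cut game can continue with a winning strategy after the first $i$-return. So $\inf W$ is a fixed point of $H$.

Let $x$ be any fixed point of $H$; it is finite since $F$ is bounded. Suppose that $p_i$ is even, and let $U=(x,\infty)$. The up-set $\Psi(U)$ has infimum $x$, so $U\subseteq\Psi(U)$. From a level in $U$, Eve plays to win the cut game and starts afresh after each $i$-return. If there are finitely many $i$-returns, she wins by her last strategy. If there are infinitely many, she wins because $p_i$ is the highest remaining priority. Thus $\inf W\le x$, and $\inf W$ is the least fixed point of $H$.

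If $p_i$ is odd, let $U=[x,\infty)$, so that $\Psi(U)\subseteq U$. In the same way, Adam wins from all levels outside $U$. Thus $\inf W\ge x$, and $\inf W$ is the greatest fixed point of $H$.
\end{proof}

\begin{example}
For $\Phi=\exists Z_1\forall Z_2\,\varphi$ we get a B\"uchi game with
\[
  F_1=\min\big(A_1(x_1)+2r_1,\ \max(A_1(x_1),A_2(x_2))\big).
\]
Informally, Eve can force an accepting return by paying $2r_1$, the width of a window. Accepting returns lose further energy except at the left ends of windows. So she must settle on one window $I_\alpha$ and recharge across it again and again, using the returns through $A_2$. These gain energy except at the marks of false assignments, where charging stalls as it did for the satellite. She gets across iff all children of $\alpha$ satisfy $\varphi$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}, lower bounds]
By \eqref{eq:gap} and Lemma~\ref{le:game}, Eve wins $G_\Phi$ from the root at level $c^*$ iff $\Phi$ is true. It remains to turn $G_\Phi$ into a $\gamma$-battery game.

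Let $R$ be the maximum of $|c^*|$, of $|k|$ over all tests $[k,\infty)$, and of $|w|/(1-\gamma)$ over all updates $\gamma e+w$. All levels reachable from $c^*$ lie in $[-R,R]$. We shift them by $R$: the initial credit becomes $c^*+R$, and each $w$ becomes $w+(1-\gamma)R$. We replace each test $[k,\infty)$ by a transition with update $e\mapsto\gamma e-\gamma(k+R)$ and priority $p_d$ into a new sink. The sink has a loop with update $e\mapsto\gamma e$ and an even priority from the given set.

Now a negative level occurs iff a test is failed, and no level exceeds $b=2R$. So we may add the weak upper bound $b$. Multiplying the weights, the credit and $b$ by a common denominator makes them integers.

The construction takes polynomial time and uses $d$ consecutive priorities, the highest being even iff $Q_1=\exists$. For fixed $d$, deciding $\Phi$ is $\Sigma^p_d$-complete if $Q_1=\exists$ and $\Pi^p_d$-complete if $Q_1=\forall$. For unbounded $d$ it is PSPACE-complete \cite{Sto76,Wra76}. This proves (1) and (3), and (2) follows from the B\"uchi case.
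\end{proof}

\begin{remark}
One lossy transition suffices for all these lower bounds. Take $M=3$, and define $G_\Phi$ with $1$ in place of $\gamma$. Route all returns through one new state, whose only transition has priority $p_d$, divides the level by $3$ and leads to the root. The proof of Lemma~\ref{le:game} goes through, since this transition pulls a threshold $x_j$ back to $Mx_j$. Levels are again bounded, so they can be shifted as above.
\end{remark}

\section{Batteries without Leakage}
\label{se:noleak}

The hardness part of Theorem~\ref{th:dich} follows from Theorem~\ref{th:main}, as $\gamma$-battery games only have the slopes $0$ and $\gamma$. In this section we prove the other part. It rests on a general form of the observation in \cite{DFS} about positive loops. If all non-zero slopes are at least $1$, then a surplus is never lost between resets, so repeated gains fill the battery.

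\subsection*{Floors and ceilings}

In a register game with a parity condition, a \emph{floor} is a state of Eve with exactly two outgoing transitions, which have the same target and priority: one keeps the level and the other is a reset. A \emph{ceiling} is a state of Adam of the same form. We call the game \emph{confined} if every cycle contains a floor and a ceiling, and every slope is $0$ or at least $1$. The dual of a confined game is confined.

Consider an energy parity game whose updates are bounded by $b$ and have no slopes in $(0,1)$. At the end of each gadget of Lemma~\ref{le:normal}, insert a floor with reset to $0$ and a ceiling with reset to $b$. The proof of that lemma remains valid, with neither player using the new resets in the strategies described there. A reset to $b$ leaves Eve with at least the level of the energy game. A reset to $0$ cannot raise the level, because Adam has just had the chance to take the test $[0,\infty)$.

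The resulting game is confined. By duality, it suffices to show that deciding whether Eve wins a confined game from $(s_0,c)$ is in $\NP$.

\subsection*{Certificates}

An \emph{anchor} is a reset transition or the symbol $\mathit{init}$. An anchor $\alpha$ determines a configuration $(s_\alpha,c_\alpha)$, namely the result of the reset, or $(s_0,c)$ for $\mathit{init}$. A \emph{node} $(\alpha,p,s)$ records the last anchor, the highest priority seen since then, and the current state. It belongs to the owner of $s$. The \emph{start node} of $\alpha$ is $(\alpha,p_{\min},s_\alpha)$, where $p_{\min}$ is the least priority. There are polynomially many nodes.

A transition $t$ from $s$ to $s'$ with priority $q$ induces an \emph{edge} from each node $(\alpha,p,s)$. If $t$ has positive slope, the edge leads to $(\alpha,\max(p,q),s')$. If $t$ is a reset, the edge leads to the start node of $t$ and has the \emph{label} $\max(p,q)$.

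A \emph{certificate} specifies a set $V$ of nodes which contains the start node of $\mathit{init}$. For each $v\in V$ it specifies an up-set $U_v$ with a finite endpoint $x_v$. We call $v$ \emph{closed} if $x_v\in U_v$, and \emph{open} otherwise. It also specifies one \emph{allowed} transition at each node of Eve in $V$. At nodes of Adam all transitions are allowed. Allowed edges must stay in $V$.

An edge from $v$ to $v'$ with an update $f$ of slope $a>0$ is \emph{neutral} if $f(x_v)=x_{v'}$ and, in addition, $a=1$ or $v$ is closed. We require the following, where cycles need not be simple.
\begin{enumerate}
\item[(C1)] If $v\in V$ is the start node of $\alpha$, then $c_\alpha\in U_v$.
\item[(C2)] Each allowed test $U$ at $v$ satisfies $U_v\subseteq U$. Each allowed edge from $v$ to $v'$ with an update $f$ of positive slope satisfies $f(U_v)\subseteq U_{v'}$.
\item[(C3)] On every cycle of allowed edges which contains a reset, the highest label is even.
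\item[(C4)] On every cycle of allowed neutral edges, the highest priority is even.
\end{enumerate}

\begin{lemma}
\label{le:sound}
If a confined game has a certificate, then Eve wins from $(s_0,c)$.
\end{lemma}

\begin{proof}
Eve maintains a virtual play, with a current node $v$ and a level $e\in U_v$ which is at most the real level. She always takes the allowed transition. The virtual play copies the real one, with one exception. If, at a ceiling, $e$ is at least the value of the reset, she records that Adam took the reset, whether he did or not. By (C1) and (C2) the invariant is maintained and all tests are passed. Both plays have the same sequence of priorities.

Suppose that the virtual play has infinitely many resets. Then the highest priority seen infinitely often is the highest label seen infinitely often, which is even by (C3).

Otherwise, consider an infinite virtual play after its last reset. An edge from $v$ to $v'$ with update $f$ of slope $a\ge1$ changes the surplus $e-x_v\ge0$ into
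\[
  a(e-x_v)+\big(f(x_v)-x_{v'}\big).
\]
The second term is non-negative by (C2), so the surplus never decreases. An edge which is not neutral either adds at least a fixed positive amount, or leaves an open node, where the surplus is positive, and multiplies it by $a>1$. If such edges occurred infinitely often, the level would tend to infinity. As ceilings are visited infinitely often, this would cause another reset. So eventually all edges are neutral, and the run is accepted by (C4).
\end{proof}

For the converse we use that parity games on arbitrary graphs are positionally determined, with one positional strategy winning on the whole winning region \cite{EJ91,Zie98}.

\begin{lemma}
\label{le:complete}
If Eve wins a confined game from $(s_0,c)$, then it has a certificate of polynomial size.
\end{lemma}

\begin{proof}
We oblige Eve to take the reset at a floor whenever this raises the level. By monotonicity she still wins. Let $\sigma$ be a winning strategy of this kind which depends only on the current configuration. Every cycle contains a floor, so the levels in plays from $(s_0,c)$ that follow $\sigma$ have a common lower bound.

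For a node $v$, let $E_v$ be the set of levels with which $v$ occurs in these plays. Let $V$ be the set of nodes with $E_v\ne\emptyset$, and let $U_v$ be the upward closure of $E_v$. Then $x_v=\inf E_v$ is finite, and (C1) holds.

At a node of Adam, call all transitions \emph{available}. At a closed node $v$ of Eve, the available transition is the one that $\sigma$ takes at level $x_v$. At an open node $v$ of Eve, a transition is available if $\sigma$ takes it at levels in $E_v$ arbitrarily close to $x_v$. Every node in $V$ has an available transition. Available edges stay in $V$, and all available transitions satisfy (C2).

They also satisfy (C3). Suppose that the reset $\beta$ is available at a node with anchor $\alpha$ and has label $p$ there. Then some path consistent with $\sigma$ leads from $(s_\alpha,c_\alpha)$ to $(s_\beta,c_\beta)$ and has highest priority $p$. Since $\sigma$ depends only on the configuration, the paths for the successive resets on a cycle can be concatenated and repeated. This gives a play consistent with $\sigma$, so the highest label is even.

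It remains to select one available transition at each node of Eve so that (C4) holds. Consider the finite parity game on $V$ whose moves are the available transitions, and in which Eve wins at once when a move is not a neutral edge. We show that she wins from every node.

Choose $\delta>0$ such that at each open node $v$ of Eve, $\sigma$ takes only available transitions at levels in $E_v$ below $x_v+\delta$. From a closed node $v$, Eve simulates $\sigma$ at level $x_v$. A neutral edge leads to a closed node $v'$ at level $x_{v'}$, so she can go on. From an open node $v$, she simulates $\sigma$ at a level in $E_v$ below $x_v+\delta$. Neutral edges from open nodes preserve the surplus, so she can go on until a closed node is reached, where she switches to the first simulation. Every infinite play thus shares a suffix with a play consistent with $\sigma$, and is accepted. A positional strategy which wins this finite game from every node gives the required selection.

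Finally, fix $V$, the allowed transitions and the closed nodes. For each allowed edge of positive slope, also fix whether $f(x_v)=x_{v'}$ or $f(x_v)>x_{v'}$. These data determine (C3) and (C4). The remaining requirements on the $x_v$ form a system of linear equations and strict or non-strict inequalities of polynomial size. It has a real solution, hence a rational one of polynomial size \cite{Sch86}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
Conditions (C1)--(C4) can be checked in polynomial time. By Lemmas~\ref{le:sound} and~\ref{le:complete}, deciding whether Eve wins a confined game is in $\NP$, and by duality it is in $\coNP$. This settles the case $\Lambda\cap(0,1)=\emptyset$. The other case follows from Theorem~\ref{th:main}(3).
\end{proof}

\section{Conclusion}
\label{se:conc}

We have shown that in two-player games with a leaking battery, the number of priorities corresponds level by level to the polynomial hierarchy, and that the general problem is PSPACE-complete. No non-decreasing piecewise affine battery model is harder. For models with finite capacity and no slope strictly between $0$ and $1$, parity games remain in $\NP\cap\coNP$.

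Our lower bounds rely on an adversary, so they say nothing about the one-player problem of \cite{DFS} with leakage. They also rely on binary numbers, and in general this cannot be avoided. For $\gamma=\frac12$ only the integer part of the level matters, so a unary capacity gives an ordinary parity game of polynomial size. This argument fails for $\gamma=\frac23$, and we do not know the complexity of that case with unary numbers.

\end{document}
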